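\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gh}{\widehat{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Multi-Reference Alignment under Arbitrary Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

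\begin{abstract}
In projected multi-reference alignment (MRA), each noisy sample of an unknown signal is formed by a random shift and a fixed linear map $\Pi$. Identifiability from low-order moments has so far been studied one map at a time. We give a criterion that applies to every $\Pi$ and every finite abelian group of $N$ shifts. We attach to $\Pi$ a finite group $\Gamma_\Pi$ of unavoidable ambiguities and an effective rank, which for a mask is the number of retained coordinates. We prove that if the effective rank is at least $C\sqrt N\log^2N$, then the second and third moments determine a generic signal uniquely up to $\Gamma_\Pi$, and they generate the field of rational $\Gamma_\Pi$-invariants. Thus all but $N^{1/2+o(1)}$ coordinates can be discarded, in any pattern, without changing the high-noise sample complexity $\sigma^6$. For moments of order $d$, effective rank $C_dN^{1/(d-1)}\log^2N$ suffices, and the exponent is optimal for every $d\ge3$. For cyclic shifts and projections of rank and effective rank $N^{\alpha+o(1)}$, with $1/\alpha$ not an integer, this determines the required moment order to within one. The proof combines a rigidity argument, which turns local identifiability into unique recovery, with a matrix chaos estimate.
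\end{abstract}

\section{Introduction}

In multi-reference alignment (MRA), one estimates a signal from many noisy copies, each moved by an unknown group element~\cite{bandeira2023,bandeira2020,bendory2017,perry2019}. The basic case is a vector of length $N$ under cyclic shifts. There, three moments determine a generic orbit and two do not, so the number of observations needed at a large noise level $\sigma$ scales as $\sigma^6$~\cite{perry2019}.

An instrument rarely records the whole transformed object. It blurs, samples, crops or integrates, as in the tomographic projections of cryogenic electron microscopy (cryo-EM). Such an operation can create new ambiguities, like the handedness of a molecule. It can also push the information about the signal into higher moments, and each additional moment multiplies the sample complexity by $\sigma^2$. One would like to read both effects off the projection itself.

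\paragraph{The model.}
Let a finite abelian group $G$ of order $N$ act on a real vector space $V$ by operators $R_g$, and let $\Pi:V\to\R^r$ be any linear map. The observations are
\begin{align}
y_i=\Pi(R_{g_i}\theta)+\xi_i,\qquad i=1,\dots,n,
\label{eq:model}
\end{align}
with $g_i$ uniform on $G$ and $\xi_i$ Gaussian noise. This framework comes from~\cite{bandeira2023}. It covers periodic translations in any dimension, and also discrete rotations of an image or a volume about an axis.

Balanov, Katz, Bendory and Edidin~\cite{source} settled one instance, in which $G=\Z/N$ with $N\ge7$ odd and $\Pi$ adds the entries $j$ and $-j$. They showed that the ambiguity grows to the dihedral group and that three moments still determine a generic orbit. They then asked for which classes of projections the low-order moments keep the invariant information of the original problem, or convert it into the invariants of a larger group~\cite[Section~5.2]{source}. That question is the subject of this paper.

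\paragraph{Moment-based recovery under projections.}
Earlier results rely on the structure of a particular map. The proof in~\cite{source} is a frequency-marching argument on the dihedral bispectrum of~\cite{edidin2026}. Weicht and Wein~\cite{weicht2026} gave an algorithm for a similar pairing map when the length is a power of two, conditional on a rank conjecture. For equispaced subsampling, Bendory, Jaffe, Leeb, Sharon and Singer~\cite{bendory2022} identified the scale $r\asymp\sqrt N$ for third moments through a reduction to heterogeneous MRA, and conjectured the scale $N^{1/(d-1)}$ for order $d$. Tomographic projections are treated in~\cite{balanov2026group,balanov2026provable}. Generic linear measurements of high-order spectra are studied in~\cite{bendory2021}. Those measurements act on the moment tensor, whereas $\Pi$ acts on each observation. For a general projection, even an irregular mask, a single moment entry mixes many bispectral coefficients, and there is no evident equation from which to start marching. The Jacobian test of~\cite{bandeira2023} applies to any given instance, but it certifies only a finite list of candidates.

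\paragraph{Connection with tensor decomposition.}
The $d$-th moment of the noiseless observation is an average of the $N$ tensors $(\Pi R_g\theta)^{\otimes d}$. In unprojected MRA the $N$ components are generically linearly independent, so the decomposition is unique~\cite{perry2019}. After projection they lie in dimension $r$, and for $d=3$ Kruskal's criterion~\cite{kruskal1977} requires $r>2N/3$. For components in general position, uniqueness persists down to $r\asymp N^{1/(d-1)}$~\cite{chiantini2017}. That theorem does not apply here, since an orbit of a length-$N$ signal has $N$ free parameters and a general configuration has $rN$. We show that projected orbits reach the same scale up to a logarithmic factor.

\paragraph{Main results.}
Two objects govern the answer. The first is the finite group $\Gamma_\Pi$ of linear maps that permute the operators $\Pi R_g$. It contains the shifts, and no amount of data distinguishes signals in the same $\Gamma_\Pi$-orbit. Proposition~\ref{prop:symmetry} computes it from the way $\Pi$ merges frequencies. The second is the \emph{effective rank} $\rho(\Pi)$, the largest $\rho\le N$ such that every set of $\kappa N$ frequencies is mapped onto a space of dimension at least $\kappa\rho$. Any mask with $r$ samples has effective rank $r$, even when it is preceded by an invertible blur. The pairing map of~\cite{source} has effective rank $(N-1)/2$. The following statement is made precise in Theorem~\ref{thm:main}.

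\begin{thm}[Informal theorem]
If $\rho(\Pi)\ge C\sqrt N\log^2N$, then the second and third moments determine a generic signal up to $\Gamma_\Pi$. More generally, for each $d\ge3$, the moments of orders $d-1$ and $d$ do so if $\rho(\Pi)\ge C_dN^{1/(d-1)}\log^2N$.
\end{thm}

The projection is not assumed to be random, generic or symmetric. The exponent $1/(d-1)$ cannot be lowered, as a window of consecutive samples shows. In fact, let $G=\Z/N$, and suppose that the rank and the effective rank are both $N^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/\alpha\notin\Z$. Corollary~\ref{cor:diagram} shows that for large $N$ the least sufficient moment order $d_*$ satisfies
\begin{align}
\max\{3,\lceil1/\alpha\rceil\}\le d_*\le\lceil1/\alpha\rceil+1.
\label{eq:diagram}
\end{align}
Almost every projection attains the lower value, and windows attain the upper one. The theorem also has the usual statistical consequence, proved in Section~\ref{sec:sample}.

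\begin{corollary}[High-noise sample complexity]
\label{cor:sample}
Fix $G$, $V$, $\Pi$ and $d$ as in Theorem~\ref{thm:main}, and let $\sigma\to\infty$. There is an estimator that is consistent for the orbit $\Gamma_\Pi\cdot\theta$ of a generic signal whenever $n/\sigma^{2d}\to\infty$. If $G$ has an element of order greater than two, no estimator is consistent for generic signals when $n/\sigma^6\to0$. In that case the exponent is optimal for $d=3$.
\end{corollary}

These results concern identifiability. We do not give an efficient algorithm, and we do not compute $C_d$, so the explicit reconstruction of~\cite{source} for all odd $N\ge7$ is not superseded.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the model, the effective rank and the symmetry group. Section~\ref{sec:main} proves the recovery theorem. Section~\ref{sec:sharp} establishes its sharpness and the sample-complexity bounds, and Section~\ref{sec:discussion} discusses what remains open.

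\section{Preliminaries}
\label{sec:prelim}

A property holds for a \emph{generic} vector if it holds outside a proper algebraic subset. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Real linear maps are extended to complex vectors without change of notation.

\subsection{The model and its population moments}

\begin{problem}[MRA with an arbitrary projection]
\label{prob:main}
Let $G$ be an abelian group of order $N\ge2$, and let $g\mapsto R_g$ be an orthogonal representation on a finite-dimensional real space $V$. Let $\Pi:V\to\R^r$ be a known linear map of rank $r$, and set $A_g:=\Pi R_g$. Assume that no signal is invisible:
\begin{align}
A_g\eta=0\ \text{ for all } g\in G\quad\Longrightarrow\quad\eta=0.
\label{eq:visible}
\end{align}
The task is to estimate $\theta\in V$ from~\eqref{eq:model}, where all $g_i\sim\mathrm{Unif}(G)$ and $\xi_i\sim\mathcal N(0,\sigma^2I_r)$ are independent and $\sigma$ is known.
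\end{problem}

Condition~\eqref{eq:visible} can always be arranged by replacing $V$ with the orthogonal complement of the invisible signals. The \emph{population moments} are
\begin{align}
T^{(d)}(\theta):=\frac1N\sum_{g\in G}(A_g\theta)^{\otimes d}.
\end{align}

We index the characters $\chi_a$ of $G$ by the dual group $\Gh$, written additively, and call $a\in\Gh$ a \emph{frequency}. The complexification of $V$ splits as $V_\C=\bigoplus_aV_a$, where $R_g$ acts on $V_a$ by the scalar $\chi_a(g)$. In the \emph{standard model}, $V=\R^G$ and $(R_g\theta)[x]=\theta[x-g]$. There $V_a$ is spanned by the unit Fourier mode $e_a[x]=\overline{\chi_a(x)}/\sqrt N$, and~\eqref{eq:visible} says that $\Pi e_a\ne0$ for all $a$.

\subsection{The effective rank}

\begin{definition}[Effective rank]
The effective rank of $\Pi$ is the largest number $\rho(\Pi)\in[0,N]$ such that
\begin{align}
\dim\sum_{a\in K}\Pi V_a\ \ge\ \rho(\Pi)\,\frac{|K|}{N}\qquad\text{for every }K\subseteq\Gh.
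\label{eq:effective}
\end{align}
\end{definition}

Taking $K=\Gh$ gives $\rho(\Pi)\le r$. An invertible filter applied before $\Pi$ preserves each $V_a$, so it does not change $\rho(\Pi)$. Neither does an invertible map applied after $\Pi$.

\begin{lem}[Examples]
\label{lem:examples}
In the standard model, the following hold.
\begin{enumerate}
\item If $\Pi$ has orthonormal rows and $\|\Pi e_a\|^2\ge\tau$ for all $a$, then $\rho(\Pi)\ge\tau N$.
\item Every mask, that is, every restriction to $r$ coordinates, has $\rho(\Pi)=r$. So does a generic $r\times N$ matrix.
\item Let $G=\Z/N$ with $N=2r+1\ge5$. The pairing map $(\Pi\theta)[j]=\theta[j]+\theta[-j]$, $1\le j\le r$, has $\rho(\Pi)=r$. Moreover, $\Pi e_a$ and $\Pi e_b$ are proportional only when $b=\pm a$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In part 1, the matrix with columns $\Pi e_a$, $a\in K$, has norm at most one. Its rank is therefore at least its squared Frobenius norm, which is at least $\tau|K|$. A mask satisfies part 1 with $\tau=r/N$. For a generic matrix, any $r$ of the vectors $\Pi e_a$ are independent. This proves part 2.

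In part 3, $\Pi e_a=\Pi e_{-a}$, and the $r+1$ vectors $\Pi e_0,\dots,\Pi e_r$ span $\C^r$. Their only relation is $\sum_{a\in\Gh}\Pi e_a=0$, so any $r$ of them are independent. The left side of~\eqref{eq:effective} is thus at least $\min\{r,|K|/2\}\ge r|K|/N$.
\end{proof}

\subsection{The symmetry group of a projection}

\begin{definition}[Symmetry group]
Let $\Gamma_\Pi$ be the group of all $L\in\mathrm{GL}(V)$ for which there is a permutation $\pi$ of $G$ with $A_gL=A_{\pi(g)}$ for every $g$.
\end{definition}

By~\eqref{eq:visible}, $\pi$ determines $L$, so $\Gamma_\Pi$ is finite. It contains every $R_g$, and $\theta$ and $L\theta$ have the same observation law for $L\in\Gamma_\Pi$.

In the standard model, say that $\Pi$ \emph{merges} $a$ and $b$ if $\Pi e_a$ and $\Pi e_b$ are proportional. This is an equivalence relation. For each class $K$, put $E_K:=\spn\{e_a:a\in K\}$. The next result is in the spirit of Schur's method for permutation groups~\cite{wielandt1964}.

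\begin{proposition}[Symmetries created by a projection]
\label{prop:symmetry}
In the standard model, $\Gamma_\Pi$ is conjugate, by an invertible filter, to the group of coordinate permutations that preserve every $E_K$. In particular:
\begin{enumerate}
\item If no two frequencies are merged, then $\Gamma_\Pi$ consists of the shifts.
\item For the pairing map, $\Gamma_\Pi$ is the dihedral group.
\item If $N$ is prime, then either all nonzero frequencies are merged and $\Gamma_\Pi\cong S_N$, or $\Gamma_\Pi\cong\Z/N\rtimes H$, where $H=\{h\in(\Z/N)^\times: ha\text{ is merged with }a\text{ for all }a\}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
For a row vector $u\in\R^r$, define the filter $(\Psi_u\theta)[x]:=uA_{-x}\theta$. Its eigenvalue on $e_a$ is $\sqrt N\,u\Pi e_a$. Choose $u_0$ such that $\Psi:=\Psi_{u_0}$ is invertible. By definition, $L\in\Gamma_\Pi$ if and only if some permutation matrix $P$ satisfies $\Psi_uL=P\Psi_u$ for all $u$. Equivalently, $L=\Psi^{-1}P\Psi$ and $P$ commutes with every $\Psi_u\Psi^{-1}$. These operators have eigenvalues $u\Pi e_a/u_0\Pi e_a$, so their joint eigenspaces are the spaces $E_K$. This proves the first assertion.

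In part 1, $P$ commutes with all shifts and is therefore a shift. In part 2, the $E_K$ are the eigenspaces of $R_1+R_{-1}$, so $P$ is an automorphism of the $N$-cycle. Hence $|\Gamma_\Pi|=2N$, and $\Gamma_\Pi$ contains the shifts and the reflection.

For part 3 we use Burnside's theorem: a permutation group of prime degree $N$ that contains the shifts is doubly transitive or consists of affine maps $x\mapsto hx+c$~\cite[Section~3.5]{dixon1996}. In the first case the group acts irreducibly on the signals of mean zero. All nonzero frequencies are then merged, and so every permutation preserves the $E_K$. In the second case, $x\mapsto hx+c$ preserves $E_K$ exactly when $hK=K$.
\end{proof}

For example, a mask whose differences generate $G$ merges no frequencies, so it creates no new ambiguity. For prime $N$ and a proper subgroup $H<(\Z/N)^\times$, summing the signal over each $H$-orbit merges exactly the $H$-orbits of frequencies, and different orbits have independent images. This map has $\Gamma_\Pi\cong\Z/N\rtimes H$ and $\rho(\Pi)=N/|H|$.

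\section{Main results}
\label{sec:main}

\begin{thm}[Orbit recovery under an arbitrary projection]
\label{thm:main}
For every $d\ge3$ there is a constant $C_d$, depending only on $d$, with the following property. In Problem~\ref{prob:main}, suppose that
\begin{align}
\rho(\Pi)\ \ge\ C_d\,N^{1/(d-1)}\log^2N.
\label{eq:hypothesis}
\end{align}
Then, for generic $\theta\in V$ and every $\theta'\in V$,
\begin{align}
T^{(d-1)}(\theta')=T^{(d-1)}(\theta)\ \text{ and }\ T^{(d)}(\theta')=T^{(d)}(\theta)
\quad\Longleftrightarrow\quad\theta'\in\Gamma_\Pi\cdot\theta.
\label{eq:conclusion}
\end{align}
The same holds in $V_\C$, and the entries of $T^{(d-1)}$ and $T^{(d)}$ generate the field of $\Gamma_\Pi$-invariant rational functions on $V_\C$.
\end{thm}

The proof, completed in Section~\ref{sec:proof}, has three parts. We first reduce unique recovery to a linear independence condition, imposed on $\Pi$ and on the maps obtained from it by deleting one or two output directions. We then use the effective rank to choose coordinates in which all frequencies carry the same energy. In those coordinates we verify the independence condition at a Gaussian signal. Throughout, $k:=d-1\ge2$.

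\subsection{From tangent independence to unique recovery}

We identify symmetric tensors with elements of the symmetric algebra and write products in that algebra by juxtaposition.

\begin{definition}[Terracini condition]
Points $(x_g)_{g\in G}$ in a nonzero complex vector space $E$ satisfy the \emph{Terracini condition} if, for $y_g\in E$,
\begin{align}
\sum_gx_g^{k}\,y_g=0\ \text{ in }\Sym^dE\quad\Longrightarrow\quad y_g=0\ \text{ for all }g.
\label{eq:terracini}
\end{align}
\end{definition}

This is the classical requirement that the tangent spaces to the cone of $d$-th powers at the points $x_g^d$ be independent; see~\cite{ballico2021}. We use three elementary facts about it. It is a Zariski-open condition on the points. It implies that the powers $x_g^k$ are linearly independent, as one sees by taking all $y_g$ proportional to one vector. Finally, it persists when $E$ is enlarged to $E\oplus E'$, since the component of the relation in $\Sym^kE\otimes E'$ forces the $E'$-components of the $y_g$ to vanish.

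Fix a basis $f_1,\dots,f_\nu$ of $V_\C$ in which each vector belongs to some $V_a$. A \emph{notch} is a subspace $Y\subseteq\C^r$ that is either $\{0\}$ or of the form $\spn\{\Pi f_i,\Pi f_j\}$. Let $Q_Y:\C^r\to\C^r/Y$ be the quotient map. Since each $f_i$ is an eigenvector of every shift, the projection $Q_Y\Pi$ does not see the modes that define $Y$.

\begin{assum}[Notch condition]
\label{ass:notch}
Every $V_a$ is nonzero, and for every notch $Y$ there is a $\theta\in V_\C$ such that the points $Q_YA_g\theta$ satisfy the Terracini condition.
\end{assum}

\begin{proposition}[Rank criterion for unique recovery]
\label{prop:notch}
Under Assumption~\ref{ass:notch}, all conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

Deducing uniqueness from a tangent condition with some room to spare is a known principle for general points of secant varieties~\cite{massarenti2024}. Our points are not general, and the argument is different. The notches force any competing solution to depend linearly on the signal.

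\begin{proof}[Proof of Proposition~\ref{prop:notch}]
Let $\Omega\subseteq V_\C$ be the set on which the Terracini condition holds for all notches at once. It is nonempty and Zariski open. Put $F(\theta):=\sum_g(A_g\theta)^d$, so that
\begin{align}
DF(\theta)\eta=d\sum_g(A_g\theta)^k(A_g\eta).
\label{eq:DF}
\end{align}
By the notch $Y=\{0\}$ and~\eqref{eq:visible}, $DF$ is injective at every point of $\Omega$.

\emph{Step 1: competing solutions vary holomorphically.}
The Zariski closure $\mathcal X$ of $F(V_\C)$ is irreducible of dimension $\nu$. Let $\mathcal Z$ be the union of its singular locus and the closure of $F(V_\C\setminus\Omega)$. Then $\dim\mathcal Z<\nu$. Hence $\Omega':=F^{-1}(\mathcal X\setminus\mathcal Z)$ is a nonempty Zariski-open subset of $\Omega$ and a union of fibers of $F$. The map $F:\Omega'\to\mathcal X\setminus\mathcal Z$ is an immersion between complex manifolds of equal dimension, so it is locally biholomorphic.

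Let $\theta\in\Omega'$ and $F(\theta')=F(\theta)$. Then $\theta'\in\Omega'$. Composing $F$ with a local inverse gives a ball $\mathcal B\subseteq\Omega'$ around $\theta$ and a holomorphic map $\varphi:\mathcal B\to\Omega'$, with invertible derivative, such that
\begin{align}
\varphi(\theta)=\theta',\qquad F\circ\varphi=F.
\label{eq:branch}
\end{align}

\emph{Step 2: the map $\varphi$ is linear.}
Fix $i,j$, let $Y=\spn\{\Pi f_i,\Pi f_j\}$, and write $Q=Q_Y$. Let $\eta\in\spn\{f_i,f_j\}$, so that $QA_g\eta=0$ for all $g$. Differentiate~\eqref{eq:branch} at $\vartheta\in\mathcal B$ in the direction $\eta$, and apply $Q$ in every tensor mode. This gives
\[
\sum_g\bigl(QA_g\varphi(\vartheta)\bigr)^k\bigl(QA_gD\varphi(\vartheta)\eta\bigr)=0 .
\]
Since $\varphi(\vartheta)\in\Omega$, we get $QA_gD\varphi(\vartheta)\eta=0$ for every $g$ and every $\vartheta\in\mathcal B$. Thus both $QA_g(\vartheta+t\eta)$ and $QA_g\varphi(\vartheta+t\eta)$ are constant for small $t$.

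Now evaluate~\eqref{eq:branch} at $\vartheta+t\eta$, and apply $Q$ in all tensor modes but the first:
\[
\sum_gA_g\varphi(\vartheta+t\eta)\otimes\bigl(QA_g\varphi(\vartheta)\bigr)^{\otimes k}
=\sum_gA_g(\vartheta+t\eta)\otimes(QA_g\vartheta)^{\otimes k}.
\]
The right side is affine in $t$, and the tensors $(QA_g\varphi(\vartheta))^{\otimes k}$ are linearly independent. Differentiating twice and using~\eqref{eq:visible} yields $D^2\varphi(\vartheta)[\eta,\eta]=0$. This applies to $\eta=f_i$, $f_j$ and $f_i+f_j$ for all $i,j$, so $D^2\varphi=0$.

Hence $\varphi(\vartheta)=L\vartheta+c$ with $L\in\mathrm{GL}(V_\C)$, and $F(L\vartheta+c)=F(\vartheta)$ is an identity of polynomials. Its part of degree $d-1$ reads $DF(L\vartheta)c=0$, which gives $c=0$. We conclude that $\theta'=L\theta$ and $F\circ L=F$.

\emph{Step 3: the map $L$ permutes the operators $A_g$ up to roots of unity.}
By~\eqref{eq:visible}, $\Pi$ is nonzero on each $V_a$. The same is then true of $u\Pi$ for a generic row vector $u\in\C^r$. For such $u$, the linear forms $\lambda_g:=uA_g$ are independent. Indeed, $\sum_gc_g\lambda_g$ equals $(\sum_gc_g\chi_a(g))\,u\Pi$ on $V_a$, so it vanishes only if the Fourier transform of $(c_g)$ vanishes. The forms $\lambda_g':=\lambda_gL$ are independent too, and $\sum_g\lambda_g^d=\sum_g(\lambda_g')^d$.

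We recall why such a decomposition is unique. The partial derivatives of order $d-1$ of this polynomial span $\spn\{\lambda_g\}$, and also $\spn\{\lambda'_g\}$. Viewed as a polynomial in these $N$ variables, it has Hessian determinant proportional to both $\prod_g\lambda_g^{d-2}$ and $\prod_g(\lambda_g')^{d-2}$. By unique factorization, $\lambda_g'=\omega_g\lambda_{\pi(g)}$ for a permutation $\pi$, and comparing coefficients gives $\omega_g^d=1$.

There are finitely many pairs $(\pi,\omega)$, and each is valid on a linear subspace of vectors $u$. These subspaces cover a dense set, so one of them is all of $\C^r$. For that pair,
\begin{align}
A_gL=\omega_gA_{\pi(g)},\qquad\omega_g^d=1,\qquad g\in G.
\label{eq:roots}
\end{align}

\emph{Step 4: the moment of order $d-1$ removes the roots of unity.}
Suppose also that $T^{(k)}(\theta')=T^{(k)}(\theta)$. Then~\eqref{eq:roots} gives $\sum_g(\omega_g^k-1)(A_{\pi(g)}\theta)^k=0$. The powers are independent, so $\omega_g^{d-1}=1$ and hence $\omega_g=1$. Since the $A_g$ are real,~\eqref{eq:visible} shows that the imaginary part of $L$ is zero. Therefore $L\in\Gamma_\Pi$.

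This proves the forward implication in~\eqref{eq:conclusion} for $\theta\in\Omega'$ and $\theta'\in V_\C$, and the converse is immediate. A generic real signal lies in $\Omega'$, because $V$ is Zariski dense in $V_\C$.

Finally, the field generated by the two moments is contained in $\C(V_\C)^{\Gamma_\Pi}$. The degree of $\C(V_\C)$ over it is the size of a generic fiber of the moment map, which is $|\Gamma_\Pi|$. This is also the degree over the invariant field, so the two fields agree.
\end{proof}

\begin{remark}[A test at fixed size]
Proposition~\ref{prop:notch} does not require $N$ to be large. For a given projection, its hypothesis can be certified by $O((\dim V)^2)$ matrix rank computations at a single signal.
\end{remark}

\subsection{Balancing the frequencies}

The Terracini condition does not refer to a metric, so we are free to choose one. The next lemma is a variant of the radial isotropic position of Barthe~\cite{barthe1998} and Forster~\cite{forster2002}.

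\begin{lem}[Balancing]
\label{lem:balance}
Let $\tau:=\rho(\Pi)/(2N)>0$. There are vectors $v_a\in V_a$ and a Hermitian inner product on $\C^r$ for which the vectors $b_a:=\Pi v_a$ satisfy
\[
\|b_a\|^2=\tau\quad(a\in\Gh),\qquad\sum_ab_ab_a^*\preceq I.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
By the defect form of Rado's theorem~\cite[Section~11.2]{oxley2011}, the largest dimension spanned by representatives $w_a\in\Pi V_a$, $a\in K$, equals
\[
\min_{J\subseteq K}\Bigl(\dim\sum_{a\in J}\Pi V_a+|K\setminus J|\Bigr).
\]
This is at least $2\tau|K|$, by~\eqref{eq:effective} and $2\tau\le1$. Generic representatives attain the maximum for all $K$ at once. Fix such $w_a$, and identify their span with $\C^s$.

For $t\in[0,\infty)^{\Gh}$, define
\[
S(t):=\sum_ae^{t_a}w_aw_a^*,\qquad\psi(t):=\log\det S(t)-\tau\sum_at_a .
\]
Select a basis $\{w_a:a\in J\}$ greedily, in order of decreasing $t_a$. For every $x\ge0$, the number of $a\in J$ with $t_a>x$ is the dimension spanned by $\{w_a:t_a>x\}$, which is at least $2\tau\,|\{a:t_a>x\}|$. Integrating over $x$ gives $\sum_{a\in J}t_a\ge2\tau\sum_at_a$. By the Cauchy--Binet formula, $\det S(t)\ge c\exp(\sum_{a\in J}t_a)$, where $c>0$ is the least squared modulus of the determinant of a basis among the $w_a$. Hence $\psi(t)\ge\log c+\tau\sum_at_a$, and $\psi$ attains its minimum on the orthant.

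At a minimizer all partial derivatives are nonnegative, which means that
\[
e^{t_a}w_a^*S(t)^{-1}w_a\ge\tau\qquad(a\in\Gh).
\]
Give $\C^s$ the inner product $x^*S(t)^{-1}y$, and extend it to $\C^r$. The vectors $e^{t_a/2}w_a$ form a Parseval frame for $\C^s$ and have squared norms at least $\tau$. Shrinking each to squared norm $\tau$ produces the $b_a$.
\end{proof}

\subsection{The Terracini condition for balanced orbits}

Let $0<\tau\le1$ and $m:=\tau N$. In this subsection, $(b_a)_{a\in\Gh}$ are vectors in a finite-dimensional Hilbert space such that
\begin{align}
\sum_ab_ab_a^*\preceq I,\qquad\|b_a\|^2\le\tau,\qquad\sum_a\|b_a\|^2\ge m-2.
\label{eq:balanced}
\end{align}
The slack in the last inequality accommodates a notch. Define $B_gz:=\sum_a\chi_a(g)z[a]\,b_a$ for $z\in\C^{\Gh}$.

\begin{proposition}[Tangent independence]
\label{prop:terracini}
There is a constant $C_d'$ such that, if~\eqref{eq:balanced} holds and $m\ge C_d'N^{1/k}\log^2N$, then for some $z$ the points $B_gz$ satisfy the Terracini condition.
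\end{proposition}

We take $C'_d$ large enough that $m\ge4$ and $m^k\ge N$. We may also replace the Hilbert space by the span of the $b_a$, which has dimension at most $N$. For a pair $g,h\in G$, write
\[
M:=B_g^*B_h,\qquad W:=B_hB_g^*,\qquad w_{gh}:=\|W\|_F=w_{hg}.
\]

\begin{lem}[Basic estimates]
\label{lem:basic}
Under~\eqref{eq:balanced}:
\begin{enumerate}
\item $\|B_g\|\le1$, and $\|\sum_gc_gB_g\|_F^2\le m\sum_g|c_g|^2$ for all scalars $c_g$.
\item $w_{gh}\le\sqrt m$ and $\sum_hw_{gh}^2\le m^2$.
\item $|\tr M|\le2$ when $g\ne h$.
\item The matrix $(\tr M^2)_{g,h}$ is positive semidefinite, with diagonal entries at most $m$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $B_gB_g^*=\sum_ab_ab_a^*\preceq I$. By Parseval's identity,
\[
\Bigl\|\sum_gc_gB_g\Bigr\|_F^2=\sum_a\Bigl|\sum_gc_g\chi_a(g)\Bigr|^2\|b_a\|^2\le\tau N\sum_g|c_g|^2 .
\]
In particular $\|B_g\|_F\le\sqrt m$, and so $w_{gh}\le\sqrt m$. Orthogonality of characters gives $\sum_hB_h^*B_h=N\,\mathrm{diag}(\|b_a\|^2)\preceq mI$, whence $\sum_hw_{gh}^2\le m\|B_g\|_F^2\le m^2$. For $g\ne h$,
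\[
\tr M=\sum_a\chi_a(h-g)\bigl(\|b_a\|^2-\tau\bigr),
\]
which has modulus at most $2$. Lastly, $\tr M^2=\sum_{a,a'}|b_a^*b_{a'}|^2\,\overline{\chi_{a+a'}(g)}\,\chi_{a+a'}(h)$ is a nonnegative combination of positive semidefinite kernels. For $g=h$ it equals $\|B_g^*B_g\|_F^2\le m$.
\end{proof}

\paragraph{The Gram matrix.}
Let $z$ be a standard complex Gaussian vector, so that $\E zz^*=I$ and $\E zz^\top=0$, and put $x_g:=B_gz$. Let $\mathsf S$ be the orthogonal projection onto symmetric tensors. Averaging over the $d!$ permutations of the modes gives
\begin{align}
d\,\Bigl\|\mathsf S\sum_gx_g^{\otimes k}\otimes y_g\Bigr\|^2=\sum_{g,h}y_g^*\cH_{gh}\,y_h,
\label{eq:gram}
\end{align}
where
\begin{align}
\cH_{gh}=(z^*Mz)^kI+k\,(z^*Mz)^{k-1}B_hzz^*B_g^*.
\label{eq:blocks}
\end{align}
It suffices to show that $\cH$ is positive definite with positive probability. Its diagonal blocks are at least $\|x_g\|^{2k}I$, which is of order $m^k$. Let $\cH^\circ$ be $\cH$ with its diagonal blocks set to zero. We bound $\cH^\circ$ from below using two known inequalities.

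\paragraph{Two Gaussian inequalities.}
The Maurey--Pisier inequality~\cite[Theorem~2.2]{pisier1986} states that
\[
\E\|f(z)-\E f(z)\|\le\tfrac\pi2\,\E\|Df(z)[z_1]\|,
\]
where $f$ is a polynomial in the real and imaginary parts of $z$ with values in a normed space, $D$ is the real derivative, and $z_1$ is an independent copy of $z$. Following~\cite{adamczak2015}, we apply it again to $Df(z)[z_1]$, conditionally on $z_1$, and so on. For $f$ of degree at most $2k$ this gives
\begin{align}
\E\|f-\E f\|\le\sum_{q=1}^{2k}\Bigl(\frac\pi2\Bigr)^q\,\E\bigl\|\E_zD^qf(z)[z_1,\dots,z_q]\bigr\|,
\label{eq:decouple}
\end{align}
where $z_1,\dots,z_q$ are independent copies of $z$.

Next consider a random matrix $Z=\sum_{a_1,\dots,a_q}z_1[a_1]\cdots z_q[a_q]\,Z_{a_1\dots a_q}$ with deterministic square coefficients of size at most $N^2$. Some of the vectors $z_j$ may be conjugated. A \emph{flattening} of $Z$ is a matrix formed from the coefficient tensor by keeping the row and column indices in place and appending each $a_j$ to either the row index or the column index. The iterated noncommutative Khintchine inequality of Haagerup and Pisier~\cite{haagerup1993}, in the form of~\cite[Theorem~2.4]{bandeira2024}, states that
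\begin{align}
\E\|Z\|\le c_q(\log N)^{q/2}\max\{\|X\|:X\text{ is a flattening of }Z\},
\label{eq:nck}
\end{align}
with $c_q$ depending only on $q$. The cited statement is real. The complex one follows by splitting the vectors and the coefficients into real and imaginary parts.

\paragraph{Diagrams.}
We compute $\E_zD^q\cH^\circ(z)[z_1,\dots,z_q]$ for $0\le q\le2k$. Each term of~\eqref{eq:blocks} is a product of $k$ links, each equal to $z^*Mz$ or $B_hzz^*B_g^*$. Differentiation replaces $q$ of the $2k$ occurrences of $z$ and $z^*$ by the new vectors. By Wick's formula, the expectation is then a sum over all ways of contracting the remaining occurrences of $z$ with the remaining occurrences of $z^*$. These contractions join the links into closed or open chains.

The result is a sum of block matrices, which we call \emph{diagrams of order $q$}. Their number, counted with repetition, is bounded in terms of $d$. A diagram has zero diagonal blocks. Its block at $g\ne h$ is a product, of the same form for all $(g,h)$, of the following factors:
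\begin{itemize}
\item \emph{loops} $\tr M^c$, of weight $c\ge1$;
\item \emph{strands} $z_i^*M^cz_j$, of weight $c\ge1$;
\item exactly one \emph{end factor}, which is either $W^c$, of weight $c\ge0$, or $(B_hM^c)z_jz_i^*(M^{c'}B_g^*)$ with $c,c'\ge0$, of weight $c+c'+1$.
\end{itemize}
The weight of a factor counts its links, so the weights add up to $k$. Each of $z_1,\dots,z_q$ appears exactly once. A diagram of order zero is its own flattening. For even $k$, we call the diagram of order zero with blocks $(\tr M^2)^{k/2}I$ \emph{exceptional}.

\begin{lem}[Flattening bound]
\label{lem:flatten}
Every flattening $X$ of a non-exceptional diagram satisfies
\[
\|X\|\le2^k\sqrt N\,m^{k/2}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
Apart from $g$ and $h$, each index of the coefficient tensor belongs to exactly one of the matrices $M^c$, $W^c$, $B_hM^c$, $M^{c'}B_g^*$ that occur in the strands and the end factor. After a fixed reordering of indices, the block $X_{gh}$ is therefore the product of the loops times a Kronecker product of \emph{pieces}, one for each of these matrices.

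If the two indices of a matrix go to different sides, its piece is the matrix or its transpose, and has norm at most $1$. If they go to the same side, its piece is a \emph{vector piece}, namely a column or a row that lists its entries. Its norm is then the Frobenius norm of the matrix. The factor $W^c$ never gives a vector piece. A vector piece from $B_hM^c$ is a column, and one from $M^{c'}B_g^*$ is a row.

Call a vector piece \emph{short} if it comes from $M$, $B_h$ or $B_g^*$, and \emph{long} otherwise. The matrix of a long piece is a product of $W$ and contractions. By Lemma~\ref{lem:basic}, for $g\ne h$,
\begin{align}
\begin{gathered}
\|\text{short piece}\|\le\sqrt m,\qquad\|\text{long piece}\|\le w_{gh}\le\sqrt m,\\
|\tr M|\le2\le\sqrt m,\qquad|\tr M^c|=|\tr W^c|\le w_{gh}^2\le m\quad(c\ge2).
\end{gathered}
\label{eq:pieces}
\end{align}
Using the last bound in each chain, a factor of weight $c$ contributes at most $m^{c/2}$. The only exception is an end factor of weight one in which $B_h$ and $B_g^*$ both give vector pieces.

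\emph{Case 1: $B_h$ and $B_g^*$ both give vector pieces.}
Let $\beta_h$ be the column listing the entries of $B_h$. Then $X_{gh}=\beta_h\beta_g^*\otimes O_{gh}$, where $O_{gg}=0$. The remaining factors have total weight $k-1$, so $\|O_{gh}\|\le m^{(k-1)/2}$. By Lemma~\ref{lem:basic}(1), the matrix with columns $\beta_h$ has norm at most $\sqrt m$, and so does its tensor product with an identity. Using this fact and then its adjoint, for any block vector $(\zeta_h)$,
\begin{align*}
\|X\zeta\|^2&=\sum_g\Bigl\|\sum_h\beta_h\otimes O_{gh}(\beta_g^*\otimes I)\zeta_h\Bigr\|^2\\
&\le m^k\sum_h\sum_g\|(\beta_g^*\otimes I)\zeta_h\|^2\le m^{k+1}\|\zeta\|^2 .
\end{align*}
This suffices because $m\le N$.

\emph{Case 2: there is a short piece, and Case 1 does not apply.}
Suppose that the piece is a column $\beta_{gh}$, so that it comes from $B_h$ or $B_g^*B_h$. For fixed $g$, Lemma~\ref{lem:basic}(1) shows that the matrix with columns $\beta_{gh}$, $h\in G$, has norm at most $\sqrt m$. Write $X_{gh}=\beta_{gh}\otimes O_{gh}$ with $O_{gg}=0$. The product of all the bounds in~\eqref{eq:pieces} is at most $m^{k/2}$, and $\beta_{gh}$ accounts for $\sqrt m$ of it. Hence $\|O_{gh}\|\le m^{(k-1)/2}$, and
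\[
\|X\zeta\|^2=\sum_g\Bigl\|\sum_h\beta_{gh}\otimes O_{gh}\zeta_h\Bigr\|^2\le m\sum_{g,h}\|O_{gh}\zeta_h\|^2\le Nm^k\|\zeta\|^2 .
\]
If the short piece is a row, it comes from $B_g^*$ or $B_g^*B_h$. The same argument then applies to $X^*$, with $g$ and $h$ exchanged.

\emph{Case 3: there is no short piece.}
Let $t$ be the number of long pieces plus twice the number of loops of weight at least two. By~\eqref{eq:pieces}, $\|X_{gh}\|\le2^kw_{gh}^t$.

We claim that $t\le k-1$. Each factor adds at most its weight to $t$. A strand of weight $c$ adds at most $c-1$, and an end factor of weight $c+c'+1$ that contains Gaussian vectors adds at most $c+c'$. The factor $W^c$ adds nothing. Hence $t=k$ only if the diagram consists of loops of weight exactly two and the end factor $I$. That is the exceptional diagram, so the claim holds.

The norm of $X$ is at most that of the symmetric nonnegative matrix $(2^kw_{gh}^t)$, and hence at most its largest row sum. If $t=0$, this is $2^kN\le2^k\sqrt Nm^{k/2}$. If $t\ge1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(2) give
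\[
\sum_hw_{gh}^t\le m^{(t-1)/2}\sum_hw_{gh}\le\sqrt N\,m^{(t+1)/2}\le\sqrt N\,m^{k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:terracini}]
Here $C$ denotes a constant that depends only on $d$ and may change from line to line. The mean $\E\cH^\circ$ is a sum of diagrams of order zero. The exceptional one may have large norm, but it is bounded below. Indeed, by Lemma~\ref{lem:basic}(4) and the Schur product theorem, it is obtained from a positive semidefinite matrix by deleting a diagonal of size at most $m^{k/2}$. Lemma~\ref{lem:flatten} covers the other diagrams, so
\[
\E\cH^\circ\succeq-C\sqrt N\,m^{k/2}I.
\]
By~\eqref{eq:decouple},~\eqref{eq:nck} and Lemma~\ref{lem:flatten},
\[
\E\|\cH^\circ-\E\cH^\circ\|\le C\sqrt N\,m^{k/2}\log^kN .
\]
Markov's inequality then gives $\cH^\circ\succeq-C\sqrt Nm^{k/2}(\log^kN)\,I$ with probability at least $3/4$.

It remains to bound the diagonal blocks. The eigenvalues $\mu_i$ of $B_g^*B_g$ lie in $[0,1]$ and add up to at least $m-2$. Since $1+\mu\ge2^\mu$ on $[0,1]$,
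\[
\E e^{-\|x_g\|^2}=\prod_i(1+\mu_i)^{-1}\le2^{2-m}.
\]
Thus the probability that $\|x_g\|^2\le m/2$ for some $g$ is at most $4N(\sqrt e/2)^m$. This is below $1/4$ when $C_d'$ is large. With probability at least $1/2$, therefore,
\[
\cH\succeq m^{k/2}\bigl(2^{-k}m^{k/2}-C\sqrt N\log^kN\bigr)I .
\]
The hypothesis gives $m^{k/2}\ge(C_d')^{k/2}\sqrt N\log^kN$, so the right side is positive definite for large $C_d'$. By~\eqref{eq:gram}, the Terracini condition holds on this event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Set $C_d:=2C_d'$, $\tau:=\rho(\Pi)/(2N)$ and $m:=\tau N$. Then~\eqref{eq:hypothesis} gives $m\ge C_d'N^{1/k}\log^2N$. In particular $\rho(\Pi)>0$, so every $V_a$ is nonzero. Take the vectors $v_a$, $b_a$ and the inner product from Lemma~\ref{lem:balance}.

Let $Y$ be a notch. Identify $\C^r/Y$ with $Y^\perp$, so that $Q_Y$ is an orthogonal projection. The vectors $Q_Yb_a$ satisfy the first two conditions in~\eqref{eq:balanced}. They satisfy the third because
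\[
m-\sum_a\|Q_Yb_a\|^2=\tr\Bigl((I-Q_Y)\sum_ab_ab_a^*\Bigr)\le\dim Y\le2 .
\]
Apply Proposition~\ref{prop:terracini} to these vectors, and for the resulting $z$ put $\theta:=\sum_az[a]v_a$. The points
\[
Q_YA_g\theta=\sum_a\chi_a(g)z[a]\,Q_Yb_a
\]
satisfy the Terracini condition. Hence Assumption~\ref{ass:notch} holds, and Proposition~\ref{prop:notch} completes the proof.\qed

\section{Sharpness and sample complexity}
\label{sec:sharp}

\subsection{The required moment order}

Let $d_*(\Pi)$ be the least $d$ for which $T^{(1)},\dots,T^{(d)}$ determine the $\Gamma_\Pi$-orbit of a generic real signal. We begin with the standard obstruction at order two.

\begin{lem}[Two moments do not suffice]
\label{lem:two}
Suppose that $\rho(\Pi)>0$ and that $G$ has an element of order greater than two. Then a generic signal lies on a circle of signals with the same first two moments. In particular, $d_*(\Pi)\ge3$.
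\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $\theta=\sum_a\theta_a$ with $\theta_a\in V_a$. Then $T^{(1)}(\theta)=\Pi\theta_0$ and $T^{(2)}(\theta)=\sum_a\Pi\theta_a\otimes\Pi\theta_{-a}$. Choose $a\ne-a$. Multiplying $\theta_{\pm a}$ by $e^{\pm it}$ keeps the signal real and preserves both moments. For generic $\theta$ this traces a circle, whereas $\Gamma_\Pi$ is finite.
\end{proof}

\begin{proposition}[Bounds on the moment order]
\label{prop:bounds}
Consider the standard model for $G=\Z/N$, and let $d\ge3$.
\begin{enumerate}
\item If $d_*(\Pi)\le d$, then $\binom{r+d}{d}>N$.
\item If $\Pi$ is a window of $r$ consecutive samples and $d_*(\Pi)\le d$, then $\binom{r+d-1}{d-1}\ge N$.
\item Let $\Pi$ record the Fourier coefficients with $|a|\le\ell$ and the single sample $\theta[0]$, so that $r=2\ell+2$. If $\ell d(d-1)+d<N$, then $d_*(\Pi)>d$.
\item If $d\lceil N^{1/d}\rceil<r\le N$, then almost every $r\times N$ matrix has $d_*(\Pi)\le d$.
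\end{enumerate}
\end{proposition}

A window has $\rho(\Pi)=r$, so part 2 shows that~\eqref{eq:hypothesis} is optimal up to the factor $C_d\log^2N$. Part 3 shows that the rank cannot replace the effective rank. For $d=3$ it gives a projection of rank about $N/3$ that sees every frequency and for which three moments fail.

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
If the moments are functions of fewer than $N$ real polynomials in $\theta$, then by the constant rank theorem their generic fibers are infinite. Parts 1--3 follow by counting such polynomials.

\emph{Part 1.} The moments of orders $1,\dots,d$ have $\binom{r+d}{d}-1$ entries, up to symmetry.

\emph{Part 2.} An entry of $T^{(j)}$ is indexed by a multiset of $j$ positions in $\{0,\dots,r-1\}$, and is unchanged when the multiset is translated. We may thus assume that it contains $0$. This leaves $\sum_{j=1}^d\binom{r+j-2}{j-1}=\binom{r+d-1}{d-1}$ entries.

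\emph{Part 3.} Consider a moment entry of order at most $d$ that uses the sample $j$ times. It is a monomial in the recorded Fourier coefficients times a Fourier coefficient of the entrywise power $\theta^j$, at a frequency of modulus at most $(d-j)\ell$. The latter coefficients, for $1\le j\le d$, include the recorded ones. They amount to $\sum_{j=1}^d(2(d-j)\ell+1)=\ell d(d-1)+d$ real polynomials.

\emph{Part 4.} Put $s:=\lceil N^{1/d}\rceil$ and $p:=\min\{s^k,N-1\}$, where $k=d-1$. We first construct a matrix with at most $ds$ rows for which $DT^{(d)}$ is injective at the unit impulse $\delta_0$. Let
\[
\Lambda:=\{-1,\dots,-p\},\qquad\Lambda':=\bigl\{\min\{jp,\,N-1-p\}:0\le j<s\bigr\}.
\]
These sets are disjoint in $\Z/N$. Since $sp\ge N-1$, every nonzero residue lies in $\Lambda'-\Lambda$. Label the points of $\Lambda$ by distinct words of length $k$ over an alphabet of $s$ letters. As rows, take the impulses $\delta_x$ for $x\in\Lambda'$, and the $ks$ indicators of the subsets of $\Lambda$ on which a given position of the word carries a given letter. Let $U$ be the span of these indicators. Every impulse in $\Lambda$ is an entrywise product of $k$ of them. By polarization, the entrywise powers $v^k$, $v\in U$, span $\R^\Lambda$.

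If $DT^{(d)}(\delta_0)\eta=0$, then $\sum_gu[g]^k\langle u,R_g\eta\rangle=0$ for every $u$ in the row space. Take $u=v+t\delta_x$ with $v\in U$ and $x\in\Lambda'$. The supports are disjoint, so
\[
\sum_g\bigl(v[g]^k+t^k\delta_x[g]\bigr)\bigl(\langle v,R_g\eta\rangle+t\,\eta[x-g]\bigr)=0 .
\]
The coefficient of $t^{k+1}$ gives $\eta[0]=0$. The coefficient of $t$ gives $\sum_gv[g]^k\eta[x-g]=0$, so $\eta$ vanishes on $\Lambda'-\Lambda$. Thus $\eta=0$.

Injectivity of the derivative is a Zariski-open condition on the matrix and the signal, and $r-1\ge ds$. Hence, for almost every choice of $\theta$ and of the first $r-1$ rows, only finitely many $\theta'$ share the $d$-th moment of $\theta$. Fix such a choice in which $\theta$ has no zero Fourier coefficient. The first three unprojected moments determine such a signal up to a shift~\cite{bendory2017,perry2019}. So for each candidate $\theta'$ that is not a shift of $\theta$, there is a $j\le3$ for which
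\[
u\longmapsto\sum_g\langle u,R_g\theta\rangle^j-\sum_g\langle u,R_g\theta'\rangle^j
\]
is a nonzero polynomial. Almost every last row $u$ therefore excludes all these candidates. The set of pairs $(\Pi,\theta)$ for which recovery up to a shift fails is semialgebraic, and it is null by Fubini's theorem. For almost every $\Pi$, its section is a null semialgebraic set, and so lies in a proper algebraic subset.
\end{proof}

\begin{corollary}[Moment order as a function of the rank]
\label{cor:diagram}
Fix $0<\alpha<1$ with $1/\alpha\notin\Z$. In the standard model for $\Z/N$, consider projections whose rank and effective rank are both $N^{\alpha+o(1)}$. For all large $N$, the bounds~\eqref{eq:diagram} hold. Windows attain the upper bound, and almost every matrix of the given rank attains the lower bound.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:diagram}]
Let $j:=\lceil1/\alpha\rceil\ge2$, so that $(j-1)\alpha<1<j\alpha$. For large $N$, Theorem~\ref{thm:main} applies with $d=j+1$. Lemma~\ref{lem:two} and Proposition~\ref{prop:bounds}(1) give $d_*\ge\max\{3,j\}$. For windows, Lemma~\ref{lem:two} and Proposition~\ref{prop:bounds}(2) exclude $d_*\le j$. For almost every matrix, Proposition~\ref{prop:bounds}(4) applies with $d=\max\{3,j\}$.
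\end{proof}

\subsection{Sample complexity}
\label{sec:sample}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
We follow the standard argument of~\cite{bandeira2023}. For $j\le d$, averaging Hermite polynomials of the observations gives an unbiased estimator of $T^{(j)}(\theta)$ with variance $O(\sigma^{2j}/n)$. These estimators converge in probability when $n/\sigma^{2d}\to\infty$. By~\eqref{eq:visible}, $\tr T^{(2)}$ is a positive definite quadratic form, so the map $(T^{(1)},\dots,T^{(d)})$ is proper on $V$. Let $\widehat\theta$ minimize the distance between its moments and the estimates. The moments of $\widehat\theta$ converge in probability to those of $\theta$. By properness, $\widehat\theta$ approaches the fiber through $\theta$, which is $\Gamma_\Pi\cdot\theta$ by Theorem~\ref{thm:main}.

For the lower bound, fix any proper algebraic subset of $V$. By Lemma~\ref{lem:two}, its complement contains two signals in different $\Gamma_\Pi$-orbits with equal first and second moments. For two such signals, the Kullback--Leibler divergence between the laws of one observation is $O(\sigma^{-6})$~\cite{bandeira2023,bandeira2020}. If $n/\sigma^6\to0$, the laws of the two samples approach each other in total variation, by Pinsker's inequality. No estimator is then consistent at both signals.
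\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

\subsection{Beyond finite abelian groups}

Theorem~\ref{thm:main} shows that the phenomenon found in~\cite{source} is general. Once the effective rank passes $\sqrt N$ by a logarithmic factor, the projected moments of orders two and three generate all rational invariants of the symmetry group of the projection. The dihedral group is the case in which each frequency is merged with its negative.

Commutativity enters the proof in several places. It keeps the notches of dimension at most two, it makes the forms $uA_g$ independent, it allows the frequencies to be rescaled separately, and it gives the positivity in Lemma~\ref{lem:basic}(4). Finiteness matters as well. For a continuous group, the derivative along the orbit always gives a relation of the type~\eqref{eq:terracini}, with the sum replaced by an integral. The results here therefore do not cover $\mathrm{SO}(2)$ or cryo-EM. An extension would have to identify the kernel of the Gram operator, which in that setting is no longer zero.

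\subsection{Future work}

We do not know whether the factor $\log^2N$ can be removed, or which projections attain each of the two values in~\eqref{eq:diagram}. It would also be useful to treat transfer functions that vanish on many frequencies, since these have effective rank zero. The main computational question is whether the signal can be recovered in polynomial time near the threshold $\sqrt N$. There the third moment has almost quadratically many components relative to its dimension, and an algorithm may need to use the group structure.

\end{document}
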